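\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Graphon Control of Flocking]{Graphon Control of Short-Range Flocking:\\ A Square-Root Law for the Attention Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Cucker--Smale model with a short-range communication rate, of order at most $r^{-1-\theta}$ for some $\theta>0$. A controller may only redistribute each agent's attention, through a row-stochastic graphon bounded by a cap $\Lambda$. The agents start in a fixed bounded region with a large velocity spread $D$. We prove that, in every dimension, no control aligns the velocities unless $D\le C\sqrt{\Lambda}$. The exponent is sharp: on the line, for a positive rate and uniformly distributed velocities, a cap of order $D^2$ suffices to form a flock. The same threshold holds for $N$ agents without a cap, with $N$ in place of $\Lambda$. For a positive rate and velocities uniformly distributed in a cube of $\Rbb^d$, a cap of order $D^{d+1}$ suffices. Every control needs a time exponential in $D$ to halve the spread, and symmetric graphons fail for every cap once the initial velocity variance exceeds a constant.
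\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A flock forms when moving agents average their velocities before they drift out of each other's reach. For agents labelled by $I=[0,1]$, the Cucker--Smale model on a graphon is
\begin{equation}\label{eqn:CS}
\begin{aligned}
 \partial_t x(t,\xi)&=v(t,\xi),\\
 \partial_t v(t,\xi)&=\int_I w(t,\xi,\zeta)\,\psi\bigl(|x(t,\zeta)-x(t,\xi)|\bigr)\bigl(v(t,\zeta)-v(t,\xi)\bigr)\,d\zeta .
\end{aligned}
\end{equation}
The position $x$ and the velocity $v$ take values in $\Rbb^d$. The kernel $w(t,\xi,\zeta)$ is the attention that the receiver $\xi$ pays to the sender $\zeta$. The communication rate $\psi$ describes how a signal weakens with distance.

\subsection{Long-range and short-range communication}

The classical model has $w\equiv1$ and $\psi(r)=(1+r^2)^{-\beta}$ \cite{CuckerSmale}. If $\psi$ is not integrable, every bounded initial datum flocks \cite{HaLiu}. If $\beta>1/2$, a population with widely spread velocities breaks apart, and on the line the resulting clusters can be computed from the data \cite{HKPZ}. We work in this second regime, where the cohesion of the population is at stake.

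\subsection{The control problem}

Miller and Su \cite{MillerSu} proposed to treat the graphon as the control. Their kernels may be directed and time-dependent, and they satisfy
\[
 \int_I w(t,\xi,\zeta)\,d\zeta=1,\qquad 0\le w\le\Lambda .
\]
Thus each receiver has one unit of attention, which it must spread over at least a fraction $1/\Lambda$ of the population. They prove existence and finite-agent approximation of optimal controls for first-order dynamics, under a bound on the variation in the receiver label. Among their directions for future work are alignment models, with distance-based communication as the benchmark. For \eqref{eqn:CS}, the basic question is: \emph{how large a spread of velocities can be absorbed by redistributing attention alone?}

There is a natural guess. In a freely expanding cloud, agents at distance $r$ differ in velocity by about $r/t$. Listening to a slower neighbour therefore gives a deceleration of order $1/t$, and the neighbours run out when $t$ is a power of $\Lambda$. This suggests a spread of order $\log\Lambda$. The correct order is $\sqrt\Lambda$.

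\subsection{Related work and contribution}

Flocking can be enforced by external forces, even sparse ones, as shown by Caponigro, Fornasier, Piccoli, and Tr\'elat \cite{CFPT} and, for the kinetic equation, by Piccoli, Rossi, and Tr\'elat \cite{PRT}. Control through the interaction weights has been studied for first-order opinion models by Piccoli and Pouradier Duteil \cite{PiccoliDuteil} and by Nugent, Gomes, and Wolfram \cite{NGW}. In those models an agent who listens to nobody stands still, so the population can be gathered one agent at a time. In \eqref{eqn:CS} such an agent flies away. For prescribed finite-range rules, Chazelle \cite{Chazelle} showed that flocks can take an extremely long time to merge, and Chen \cite{Chen} computed fragmentation thresholds for expanding configurations on the line. We are not aware of earlier matching bounds for the best possible allocation of attention.

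Our results are summarized below. The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}.

\begin{mainresult}
Let $\psi$ be positive, Lipschitz, nonincreasing, and $O(r^{-1-\theta})$ for some $\theta>0$. Let the initial positions lie in a fixed ball, and let the initial velocities have a large diameter $D$.
\begin{enumerate}[(i)]
 \item In every dimension, no admissible control aligns the velocities unless $D\le C\sqrt\Lambda$.
 \item If the velocities are uniformly distributed in a cube and $\Lambda\ge CD^{d+1}$, some admissible control produces a flock. In particular, the critical cap on the line has order $D^2$.
 \item Every control needs a time $e^{cD}$ to halve the velocity diameter, and the control in \textup{(ii)} gathers the population within a time $e^{CD}$.
 \item Whatever the cap, a symmetric control cannot align a population whose initial velocity variance exceeds a constant.
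\end{enumerate}
\end{mainresult}

Both bounds on the cap come from one mechanism. Any control reduces the spread by at most $O(\log t)$ up to time $t$, apart from an initial loss. The population must therefore preserve a range of velocities of length about $D$ for a time $e^{cD}$, while its density tends to zero. We show that $n$ groups of agents, circulating in two opposite lanes, can keep two distinct velocities at the same place for a time $e^{cn}$. We call this formation a \emph{courier}. A relay of about $D$ couriers with about $D$ groups each gathers the population. Conversely, we prove that a population which eventually aligns has spread $O(1+\Lambda/\log t)$ at every large time $t$.

Several ideas have earlier sources. The quantity $x-tv$ is standard in dispersive estimates for kinetic equations \cite{Perthame}. Exponentially slow convergence of time-varying, nonsymmetric averaging is known in consensus theory \cite{OlshevskyTsitsiklis}. Our last step toward the obstruction is a stopping-time and covering argument of Calder\'on--Zygmund and Vitali type. The replacement of a logarithm by a power has a precedent in the block-stacking problem \cite{Overhang,MaxOverhang}, although we use no result from it.

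Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:speed} proves the speed limit and treats symmetric controls. Sections~\ref{sec:necessity} and~\ref{sec:construction} contain the obstruction and the construction, and Section~\ref{sec:main} assembles the main theorem.

\section{Setting and Notations}\label{sec:setting}

\subsection{The Controlled Dynamics}

Throughout, $\psi:[0,\infty)\to[0,\infty)$ is Lipschitz and nonincreasing, $\psi(0)>0$, and
\begin{equation}\label{eqn:decay}
 \psi(r)\le C_\psi(1+r)^{-1-\theta}\qquad\text{for some }\theta\in(0,1].
\end{equation}
The data $x_0,v_0:I\to\Rbb^d$ are bounded and measurable, and $|x_0|\le X_0$ for a fixed $X_0>0$. Put
\[
 c_\psi:=\sup_{r\ge0}r\psi(r),\qquad c_0:=X_0+c_\psi,\qquad \|\psi\|_1:=\int_0^\infty\psi(r)\,dr .
\]
Unless stated otherwise, constants depend only on $d$, $\psi$, and $X_0$. We write $\diam v$ for the diameter of the essential range of $v$, and $\Var(v)=\int_I|v-\int_Iv|^2$.

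\begin{definition}
Let $\Lambda\ge1$. A measurable kernel $w:[0,\infty)\times I^2\to[0,\Lambda]$ is an \emph{admissible control} if $\int_Iw(t,\xi,\zeta)\,d\zeta=1$ for all $t,\xi$. It \emph{aligns} the population if the solution of \eqref{eqn:CS} satisfies $\Var(v(t))\to0$. It \emph{produces a flock} if $\diam v(t)\to0$ and $\sup_t\diam x(t)<\infty$.
\end{definition}

The obstructions will exclude the weaker property, and the construction will achieve the stronger one. We choose a representative of $v_0$ with values in its essential range. Picard iteration in the space of bounded measurable functions gives a unique local solution, defined for every label. It is global because Lemma~\ref{lem:max} below bounds the velocities. Along a solution we abbreviate
\[
 a(t,\xi,\zeta):=w(t,\xi,\zeta)\,\psi\bigl(|x(t,\zeta)-x(t,\xi)|\bigr),\qquad \Delta f:=f(t,\zeta)-f(t,\xi),
\]
so that
\begin{equation}\label{eqn:rates}
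 \int_I a\,d\zeta\le\psi(0),\qquad \int_I a\,|\Delta x|\,d\zeta\le c_\psi .
\end{equation}

\subsection{The Finite Agent System}

When the data and the control are constant on the cells of the uniform partition of $I$ into $N$ intervals, \eqref{eqn:CS} becomes
\begin{equation}\label{eqn:CSN}
 \dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^Nw_{ij}(t)\,\psi(|x_j-x_i|)(v_j-v_i),
\end{equation}
where $0\le w_{ij}\le\Lambda$ and $\sum_jw_{ij}=N$. As in \cite{MillerSu}, self-loops are allowed. For $\Lambda=N$ the cap is no restriction, so we always take $\Lambda\le N$ in \eqref{eqn:CSN}.

We will use the following form of the maximum principle.

\begin{lemma}\label{lem:max}
Let $f(t,\xi)$ be real-valued, measurable, Lipschitz in $t$, and bounded on bounded time intervals. If $\partial_tf\le\int_Ia\,\Delta f\,d\zeta+h$ for a constant $h\ge0$, then $\sup_\xi f(t,\xi)\le\sup_\xi f(0,\xi)+ht$.
\end{lemma}

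\begin{proof}
Let $g=(f-\sup f(0,\cdot)-ht)_+$ and $m(t)=\sup_{s\le t,\,\xi}g(s,\xi)$. By \eqref{eqn:rates}, $\partial_tg\le\psi(0)m$. Hence $m(t)\le\psi(0)\int_0^tm$, and $m=0$ by Gr\"onwall's inequality.
\end{proof}

In particular, the velocities stay in the closed convex hull of their initial values. The same holds within any set of agents who attend only to each other.

\section{A Speed Limit for Alignment}\label{sec:speed}

The estimates of this section do not involve the cap. They use the variables
\[
 p:=x-tv,\qquad y:=x/t ,
\]
which satisfy
\begin{equation}\label{eqn:py}
 \partial_tp=\int_Ia\,(\Delta p-\Delta x)\,d\zeta,\qquad \partial_ty=-\frac{p}{t^2},\qquad y-v=\frac pt .
\end{equation}
The first lemma shows that a velocity can change only logarithmically in time.

\begin{lemma}\label{lem:speed}
Let $D=\diam v_0$. For every admissible control, every agent, and every $t\ge1$,
\begin{align}
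 |v(t,\xi)-y(t,\xi)|&\le c_0,\label{eqn:hubble}\\
 |v(t,\xi)-v_0(\xi)|&\le c_\psi\log t+C\log(2+D).\label{eqn:speed}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:max} to $p\cdot e$ for each unit vector $e$. By \eqref{eqn:rates} and \eqref{eqn:py}, this gives $|p|\le X_0+c_\psi t$ for all $t\ge0$, and \eqref{eqn:hubble} follows.

Since $t\Delta v=\Delta x-\Delta p$ and $|\Delta v|\le D$, we have $|\partial_tv|\le\min\{\psi(0)D,\,C/t\}$ for $t\le1$. Thus $|v(1,\xi)-v_0(\xi)|\le C\log(2+D)$. For $t\ge1$, integrating $|\partial_ty|\le X_0t^{-2}+c_\psi t^{-1}$ gives $|y(t,\xi)-y(1,\xi)|\le X_0+c_\psi\log t$. Combining these bounds with \eqref{eqn:hubble} at the times $1$ and $t$ proves \eqref{eqn:speed}.
\end{proof}

For a symmetric control, $p$ grows sublinearly in $L^2$, and even the logarithmic gain disappears.

\begin{proposition}\label{prop:symmetric}
If an admissible control with $w(t,\xi,\zeta)=w(t,\zeta,\xi)$ aligns the population, then $\Var(v_0)\le C$, where $C$ does not depend on $\Lambda$.
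\end{proposition}

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(I)$. The mean velocity is conserved, so we may assume that $x$ and $v$ have mean zero. We still have $\|x_0\|\le X_0$. Put $s=\|v_0\|$. Symmetry gives $\|v(t)\|\le s$ and $\|\partial_tv\|\le2\psi(0)s$. Hence $\|x(t)\|\le X_0+st$, and at the time $t_1=1/(2\psi(0))$,
\begin{equation}\label{eqn:sym-lower}
 \|y(t_1)\|\ge s/2-X_0/t_1 .
\end{equation}
Symmetrizing \eqref{eqn:py} and using \eqref{eqn:decay}, we find
\[
 \frac{d}{dt}\|p\|^2=-\iint a\,\Delta p\cdot(\Delta p-\Delta x)
 \le\frac14\iint a\,|\Delta x|^2
 \le C\iint w\,|\Delta x|^{1-\theta}\le C\|x\|^{1-\theta}.
\]
The last step is Jensen's inequality for the doubly stochastic kernel $w$. Therefore $\|p(t)\|\le C(1+s)^{1/2}t^{1-\theta/2}$ for $t\ge t_1$. Alignment implies $\|y(t)\|\to0$, so
\[
 \|y(t_1)\|\le\int_{t_1}^\infty\frac{\|p(t)\|}{t^2}\,dt\le C(1+s)^{1/2}.
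\]
Together with \eqref{eqn:sym-lower}, this bounds $s$.
\end{proof}

\section{Necessity of a Large Cap}\label{sec:necessity}

Fix an admissible control and a unit vector. In this section $x$, $v$, and $y$ denote the components along that vector. The bound \eqref{eqn:hubble} remains valid, and $a\le w\,\psi(|\Delta x|)$ because $\psi$ is nonincreasing.

The first lemma says that a thinly populated strip in spacetime shields the agents on its right from slower velocities. A single wall in the strip blocks only a small fraction of the influence, but there is room for very many walls.

\begin{lemma}\label{lem:strip}
Let $\varepsilon=\min\{\theta/8,\ \theta/(64\|\psi\|_1)\}$. There is $T_0\ge2$ with the following property. Let $T_0\le T\le T'\le2T$, $T^{-\varepsilon}\le\eta\le c_0$, and $W=\eta T$. Let $\Gamma(t)=bt+P$ with $b\in\Rbb$ and $P\ge0$. Assume that
\begin{enumerate}[(a)]
 \item at time $T$, every agent with $x\ge\Gamma(T)$ has $v\ge b$;
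 \item at each $t\in[T,T']$, the agents with $\Gamma(t)\le x\le\Gamma(t)+W$ have measure at most $\varepsilon\eta\Lambda^{-1}\log T$.
\end{enumerate}
Then at each $t\in[T,T']$, every agent with $x\ge\Gamma(t)+W$ has $v\ge b-\eta$.
\end{lemma}

\begin{proof}
We first choose the walls. For $\omega\in[0,W]$, let
\[
 R(\omega,t)=\Lambda\int_I\mathbf 1\{\Gamma(t)\le x(t,\zeta)<\Gamma(t)+\omega\}\,\psi\bigl(\Gamma(t)+\omega-x(t,\zeta)\bigr)\,d\zeta ,
\]
and put $K=\frac{\theta}{16}\log T$. By (b) and Fubini's theorem,
\[
 \frac1W\int_0^W\!\!\int_T^{T'}R(\omega,t)\,dt\,d\omega\le\|\psi\|_1\,\varepsilon\log T\le\frac K4 .
\]
Call $\omega$ good if $\int_T^{T'}R(\omega,t)\,dt\le K$. The good points fill at least three quarters of $[0,W]$. Let $M=\lceil T^{\theta/8}\rceil$, and divide $[0,W]$ into $4M$ cells of length $r=W/(4M)$. At most $M$ cells contain no good point, so we can pick good points $\omega_1<\dots<\omega_M$ in distinct even-numbered cells. With $\omega_0=0$, the walls $\Gamma_j=\Gamma+\omega_j$ are at least $r$ apart. Write $R_j(t)=R(\omega_j,t)$, $f=b-v$, and
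\[
 Z_j=\sup\{f(t,\xi)_+:\ t\in[T,T'],\ x(t,\xi)\ge\Gamma_j(t)\},
\]
with $\sup\emptyset=0$. By \eqref{eqn:hubble} and $P\ge0$, we have $Z_0\le c_0$.

Two agents at distance $\rho$ satisfy $|\Delta v|\le\rho/T+2c_0$. Since $r\le c_0T$, all senders at distance at least $r$ together contribute at most
\[
 \sup_{\rho\ge r}\psi(\rho)\Bigl(\frac\rho T+2c_0\Bigr)\le Cr^{-1-\theta}=:\nu
\]
to the acceleration of a receiver. We claim that
\begin{equation}\label{eqn:wall}
 Z_j\le(1-e^{-K})Z_{j-1}+\nu T,\qquad 1\le j\le M .
\end{equation}
The function
\[
 z(t)=Z_{j-1}\Bigl(1-e^{-\int_T^tR_j}\Bigr)+\nu(t-T)
\]
is nonnegative and satisfies $\dot z\ge R_j(Z_{j-1}-z)_++\nu$. Let $m(t)$ be the supremum of $(f(s,\xi)-z(s))_+$ over $s\in[T,t]$ and $x(s,\xi)\ge\Gamma_j(s)$.

Consider an agent with $x\ge\Gamma_j$ and $f>0$ at time $t$, and follow it backward in time while $f>0$. It is slower than the wall, so it remains on the right of the wall. By (a), we reach a time $s_0\ge T$ at which $f=0$. At a time in $[s_0,t]$ when $f>z$, split the senders in $\partial_tf=\int a\,\Delta f\,d\zeta$ into three classes. Those on the right of $\Gamma_j$ contribute at most $\psi(0)m$. Those between $\Gamma_{j-1}$ and $\Gamma_j$ have total rate at most $R_j$, by the cap and the monotonicity of $\psi$, and contribute at most $R_j(Z_{j-1}-z)_+$. The others contribute at most $\nu$. Thus $\partial_t(f-z)\le\psi(0)m$ at almost every such time. It follows that $m(t)\le\psi(0)\int_T^tm$, so $m=0$. This proves \eqref{eqn:wall}.

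Finally, $r\ge T^{1-\theta/4}/8$ and $(1+\theta)(1-\theta/4)\ge1+\theta/2$, so $\nu T\le CT^{-\theta/2}$. Iterating \eqref{eqn:wall} gives
\[
 Z_M\le c_0e^{-Me^{-K}}+e^K\nu T\le c_0\exp(-T^{\theta/16})+CT^{-7\theta/16}.
\]
For $T_0$ large, this is at most $T^{-\theta/8}\le\eta$.
\end{proof}

We now iterate the lemma over dyadic times. Say that a level $b\in\Rbb$ is \emph{$P$-sorted at time $t$} if, for every agent,
\[
 x\ge bt+P\ \Longrightarrow\ v\ge b,\qquad x\le bt-P\ \Longrightarrow\ v\le b .
\]
Enlarge $T_0$ so that $c_0T_0^{\varepsilon}\ge10$. Fix $T\ge T_0$, and set
\[
 \varrho=2^{-\varepsilon/2},\qquad H=\frac5{1-\varrho},\qquad T_k=2^kT,\qquad \delta_k=c_0\varrho^k,\qquad \lambda=\frac{\varepsilon\log T}{10\Lambda}.
\]
For $b\in\Rbb$, define a shrinking interval and its population by
\[
 Y_k(b)=[b-H\delta_k,\,b+H\delta_k],\qquad S_k(b)=\{\xi:\ y(T_k,\xi)\in Y_k(b)\}.
\]
Let $k(b)\in\{0,1,\dots,\infty\}$ be the first index for which $|S_k(b)|>\lambda\delta_k$. The next lemma shows that no agent can enter the interval before this index.

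\begin{lemma}\label{lem:zones}
For each finite $k\le k(b)$, every level in $Y_k(b)$ is $\delta_kT_k$-sorted at time $T_k$. If $k<k(b)$ and $y(T_k,\xi)$ lies above, respectively below, $Y_k(b)$, then $y(T_{k+1},\xi)$ lies above, respectively below, $Y_{k+1}(b)$. In particular, $S_{k+1}(b)\subset S_k(b)$ for $k<k(b)$.
\end{lemma}

\begin{proof}
For $k=0$, the first assertion follows from \eqref{eqn:hubble}. Assume it for some $k<k(b)$. Write $\delta=\delta_k$, $P=\delta T_k$, and $\eta=\delta/10$, so that $T_k^{-\varepsilon}\le\eta\le c_0$. Call the agents outside $S_k(b)$ outsiders. Let $T'\le2T_k$ be maximal such that every outsider satisfies $|y-b|\ge(H-3)\delta$ on $[T_k,T']$.

Let $|b'-b|\le(H-5)\delta$. Apply Lemma~\ref{lem:strip} on $[T_k,T']$, with $\Gamma(t)=(b'+\eta)t+P$ and $W=\eta T_k$. Hypothesis (a) holds by induction. The strip lies in $\{b'\le y\le b'+1.2\delta\}$, so it contains only agents of $S_k(b)$. Since $|S_k(b)|\le\lambda\delta$, hypothesis (b) holds as well. Hence $v\ge b'$ whenever $x\ge\Gamma(t)+W$, and $\Gamma(t)+W\le b't+1.3P$. The reflected argument applies on the left. Thus
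\begin{equation}\label{eqn:sorted}
 \text{every $b'$ with $|b'-b|\le(H-5)\delta$ is $1.3P$-sorted throughout $[T_k,T']$.}
\end{equation}

Take $b'=b+(H-5)\delta$. An outsider above $Y_k(b)$ has $x\ge b't+2P$ on $[T_k,T']$, and therefore $v\ge b'$. Its position then satisfies $x\ge b't+5P$, so $y\ge b+(H-5/2)\delta$. The symmetric bound holds for the outsiders below. These bounds improve the inequality defining $T'$, and $y$ is Lipschitz in time uniformly in $\xi$. Hence $T'=2T_k$. Since $H\delta_{k+1}=(H-5)\delta$ and $1.3P\le2\varrho P=\delta_{k+1}T_{k+1}$, both assertions follow.
\end{proof}

Alignment forces $k(b)$ to be finite for almost every intermediate level. Each agent can be charged for this only once, which gives the main estimate of the section.

\begin{proposition}\label{prop:no-return}
If an admissible control aligns the population, then the full velocity vector satisfies
\begin{equation}\label{eqn:no-return}
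 \diam v(T)\le C\Bigl(1+\frac{\Lambda}{\log T}\Bigr)\qquad\text{for every }T\ge T_0 .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove the bound for the component along an arbitrary unit vector. Let $m_-$ and $m_+$ be the essential infimum and supremum of $y(T)$, and let $G=(m_-+Hc_0,\ m_+-Hc_0)$, which may be empty.

Suppose that two levels $b<b'$ in $G$ have $k(b)=k(b')=\infty$. By Lemma~\ref{lem:zones}, the agents above $Y_0(b')$ at time $T$ have $v(T_k)\ge b'$ for every $k$. Likewise, those below $Y_0(b)$ have $v(T_k)\le b$. Both sets have positive measure, which contradicts alignment. So $k(b)$ is finite for all but at most one $b\in G$.

We select levels in $G$ in order of increasing $k(b)$. At stage $k$, keep selecting a level $b$ with $k(b)=k$ such that
\[
 |b-b'|>2H\delta_{k(b')}\quad\text{for every previously selected }b',
\]
until none remains. Each stage is finite. The closed intervals of radius $2H\delta_{k(b)}$ about the selected levels cover all but at most one point of $G$.

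If $b'$ was selected before $b$, then $Y_{k(b')}(b)$ and $Y_{k(b')}(b')$ are disjoint. Lemma~\ref{lem:zones} gives $S_{k(b)}(b)\subset S_{k(b')}(b)$. Hence the sets $S_{k(b)}(b)$ of the selected levels are pairwise disjoint, and
\[
 |G|\le4H\sum_b\delta_{k(b)}\le\frac{4H}{\lambda}\sum_b|S_{k(b)}(b)|\le\frac{40H\Lambda}{\varepsilon\log T}.
\]
By \eqref{eqn:hubble}, the diameter of our component of $v(T)$ is at most $|G|+2(H+1)c_0$.
\end{proof}

\section{Construction of Flocking Controls}\label{sec:construction}

We return to vector-valued $x$ and $v$. We will prescribe the trajectories first and recover the control afterwards. For a set $B\subset I$ of positive measure, let
\[
 F_B(t,\xi):=\frac1{|B|}\int_B\psi(|\Delta x|)\,\Delta v\,d\zeta
\]
be the acceleration obtained by attending uniformly to $B$.

\begin{lemma}\label{lem:realize}
Let $\mathcal B$ be a finite family of sets of measure at least $1/\Lambda$. Consider a measurable, locally bounded family of $C^{1,1}$ trajectories. Suppose that for every $\xi$ and almost every $t$, the acceleration lies in the convex hull of $\{F_B(t,\xi):B\in\mathcal B\}$. Then the family solves \eqref{eqn:CS} for an admissible control.
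\end{lemma}

\begin{proof}
Write the acceleration as $\sum_B\mu_BF_B$, using the convex weights $\mu_B(t,\xi)$ of least Euclidean norm. These weights are measurable. At the exceptional times, choose equal weights. The kernel $w=\sum_B\mu_B\mathbf 1_B(\zeta)/|B|$ is admissible and gives the required acceleration.
\end{proof}

The next lemma constructs a courier in its own rest frame. Item (i) says that it sustains itself, item (ii) that it can accelerate a passer-by in either direction, and item (iii) that it can be dissolved at will.

\begin{lemma}\label{lem:courier}
There is an absolute constant $L_0$ with the following property. For every $L\ge L_0$, there are $n=\lceil18L\rceil$ functions $q_1,\dots,q_n\in C^{1,1}([0,e^{L/16}])$ with $|q_i(0)|\le L_0$ and $|\dot q_i|\le1.1$ such that:
\begin{enumerate}[(i)]
 \item At almost every time, each $i$ has a \emph{leader} $l$, possibly $l=i$, such that $|q_l-q_i|\le11$ and $\ddot q_i$ lies between $0$ and $\dot q_l-\dot q_i$.
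 \item At every time, some $i$ has $|q_i|\le5$ and $\dot q_i\ge1$, and some $i$ has $|q_i|\le5$ and $\dot q_i\le-1$.
 \item For every $t_c\in[0,e^{L/16}-4L]$, there are \emph{exit times} $t_i\in[t_c,t_c+4L]$ with $|q_i(t_i)|\le3$ and $\dot q_i(t_i)\le-1$. At times $t<t_i$, the leader $l$ of $i$ satisfies $t<t_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0$ be a large absolute constant and $L_0=100t_0$. We work up to the time $T_*=L_0+e^{L/16}$, prove the assertions on $[L_0,T_*]$, and then translate time.

\medskip
\noindent\textbf{A billiard.} Let $\ell(t)=\min\{t/3,L\}$. Consider points that move at unit speed and reverse direction at the walls $\pm\ell(t)$. A \emph{leg} that starts at a wall at time $\tau$ crosses the origin at time $\tau+\ell(\tau)$. It ends at the time $\Theta(\tau)$ determined by $\Theta-\ell(\Theta)=\tau+\ell(\tau)$, and it lasts at most $3\ell(\tau)\le\tau$. The map $\Theta$ is increasing and $2$-Lipschitz. It equals $2\tau$ as long as $2\tau\le3L$, and it is a translation on $[3L,\infty)$. Hence all its iterates are $(6L/t_0)$-Lipschitz on $[t_0,\infty)$.

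Put $\tau_k=t_0(1+3k/n)$ for $0\le k\le n$, and $\tau_{k+n}=\Theta^2(\tau_k)$ for $k\ge0$. Let $\Xi_i$ be the billiard path that hits the right wall at the times $\tau_k$ with $k\equiv i\pmod n$. Consecutive hits of either wall are at most $18L/n\le1$ apart in time.

\medskip
\noindent\textbf{Smoothing the reflections.} Define a slowly decreasing speed by
\[
 A(t)=1+\int_t^{T_*}e^{-\ell(s)/8}\,ds .
\]
For $t_0$ large,
\begin{equation}\label{eqn:loss}
 \int_{t_0}^{T_*}\ell\,|\dot A|\,dt\le\int_{t_0}^\infty\frac s3e^{-s/24}\,ds+T_*Le^{-L/8}\le\frac1{10}.
\end{equation}
In particular, $1\le A\le1.1$ on $[t_0,T_*]$. With $s_i=\dot\Xi_i=\pm1$, let $q_i$ solve
\[
 \ddot q_i=\tfrac12s_i(f_i)_+,\qquad f_i:=A-s_i\dot q_i,
\]
starting from $q_i=A\Xi_i$ and $\dot q_i=0$ at time $4t_0$. Then $|\dot q_i|\le1.1$, and on each leg
\begin{equation}\label{eqn:deficit}
 \dot f_i=\dot A-\tfrac12(f_i)_+ .
\end{equation}

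On a leg that starts at $\tau\ge4t_0$, we get $f_i(t)\le2.2e^{-(t-\tau)/2}$. Before the origin is crossed, $|\dot A|\ge e^{-\ell(\tau)/6}\ge2.2e^{-\ell(\tau)/4}$. Therefore
\begin{equation}\label{eqn:coast}
 f_i\le0\quad\text{from time }\tau+\tfrac12\ell(\tau)+1\text{ to the end of the leg.}
\end{equation}
During this period the agent coasts, with $s_i\dot q_i\ge A$. It therefore begins the next leg with $f_i\ge2$.

Every leg, including the initial incomplete one, starts with $f_i\ge0$. By \eqref{eqn:deficit}, the negative part $(f_i)_-$ is at most the decrease of $A$ along the leg. Since
\[
 \frac d{dt}\bigl(q_i+2\dot q_i-A\Xi_i\bigr)=s_i(f_i)_--\dot A\,\Xi_i ,
\]
the bound on the length of a leg and \eqref{eqn:loss} give $|q_i+2\dot q_i-A\Xi_i|\le4\int\ell|\dot A|\le0.4$. Hence
\begin{equation}\label{eqn:track}
 |q_i-A\Xi_i|\le3 .
\end{equation}

\medskip
\noindent\textbf{Proof of (i).} When $f_i\le0$, take $l=i$. Otherwise let $\tau$ be the start of the current leg. As $t\ge100t_0$, the previous leg was complete, so $f_i(\tau)\ge2$. Choose an agent $l$ that left the same wall during $[\tau-3,\tau-2]$. By \eqref{eqn:coast}, $\Xi_l$ has not reached the origin as long as $f_i>0$. During this time $|\Xi_l-\Xi_i|\le4$, so $|q_l-q_i|\le11$ by \eqref{eqn:track}.

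We have $f_l(\tau)\le2.2e^{-1}<f_i(\tau)/2$. While $f_l$ and $f_i$ are positive, the difference $g=f_l-f_i/2$ satisfies $\dot g=(\dot A-g)/2$, so it stays nonpositive. Once $f_l\le0$, it remains so on the leg. Thus $f_l\le f_i/2$ whenever $f_i>0$, and
\[
 s_i(\dot q_l-\dot q_i)=f_i-f_l\ge f_i/2=s_i\ddot q_i\ge0 .
\]

\medskip
\noindent\textbf{Proof of (ii) and (iii).} In each direction, the billiard paths cross the origin at intervals of at most $4/3$. The agents that crossed most recently satisfy (ii), by \eqref{eqn:coast} and \eqref{eqn:track}.

Let $t_i$ be the first time $t\ge t_c$ at which $\Xi_i$ crosses the origin leftward. Then $t_i\le t_c+4L$, and the bounds at $t_i$ follow in the same way. Suppose that $t<t_i$ and that $i$ has a leader $l\ne i$. The last leftward crossing of $\Xi_i$ took place before $t_c$. Neither path has crossed the origin on its current leg, and the leg of $\Xi_l$ started first. Since $\Theta$ is increasing, the last leftward crossing of $\Xi_l$ was earlier than that of $\Xi_i$. Hence $t<t_l$.
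\end{proof}

We can now gather a population by passing it along a relay of couriers. All cubes below are parallel to the coordinate axes.

\begin{proposition}\label{prop:construction}
Assume $\psi>0$. There are constants $h_0,D_0,C_0>0$ with the following property. Suppose that $v_0$ takes values in a cube $Q$ of side $D\ge D_0$, and that
\begin{equation}\label{eqn:filled}
 |\{\xi:\ v_0(\xi)\in Q'\}|\ge\frac{C_0D}{\Lambda}\qquad\text{for every cube $Q'\subset Q$ of side $h_0$.}
\end{equation}
Then some admissible control produces a flock. Moreover, there is a time $t_{\mathrm{end}}\le e^{CD}$ such that $\diam v(t)\le Ce^{-c(t-t_{\mathrm{end}})}$ for $t\ge t_{\mathrm{end}}$. The same holds for the system \eqref{eqn:CSN}.
\end{proposition}

\begin{proof}
Let $\delta_*>0$ be small, depending only on $d$. Measure length in units of $r_*=X_0/\delta_*$ and time in units of $1/\psi(r_*)$. After a Galilean transformation, we may then assume
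\[
 \psi\ge1\ \text{ on }[0,1],\qquad |x_0|\le\delta_*,\qquad Q=[-D/2,D/2]^d .
\]
We take $D_0\ge1/\delta_*$. The constants in $O(\cdot)$ below depend only on $d$.

Put $\gamma=1/(100d)$ and $\kappa=1-\gamma/D$. Choose an integer $J$ such that $h=D/(2J+1)$ and $\delta=4\kappa h$ satisfy $\delta_*\le\delta\le2\delta_*$. Partition $Q$ into cubes of side $h$ with centres $jh$, where $j\in\{-J,\dots,J\}^d$. The \emph{bin} $B_j$ consists of the agents whose initial velocity lies in the $j$-th cube. Set $g_j=\kappa jh=j\delta/4$.

Choose $L$ with $L_0\le L\le CD$ and
\begin{equation}\label{eqn:lifetime}
 e^{L/16}\ge100L\cdot4^{d(J+1)},
\end{equation}
and take $q_1,\dots,q_n$ from Lemma~\ref{lem:courier}. The bin $B_j$ will supply a courier in the coordinate direction $e_k$ for each $k\in\{1,\dots,d\}$ such that $j_1=\dots=j_{k-1}=0$. It therefore supplies between one and $d$ couriers. Partition it into $n$ \emph{groups} for each of them. For $h_0=\delta_*/8$ and $C_0$ large, \eqref{eqn:filled} gives $|B_j|\ge2dn/\Lambda$, so every group can have measure at least $1/\Lambda$. In \eqref{eqn:CSN} the groups can consist of whole agents, because $\lceil N/\Lambda\rceil\le2N/\Lambda$. The control built below is then constant on cells. We apply Lemma~\ref{lem:realize} to the family of all bins and groups.

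\medskip
\noindent\textbf{Step 1: Forming the couriers.} During $[0,1]$, every agent attends uniformly to its own bin. Its velocity stays in the closure of its cube, so at time $1$ an agent of $B_j$ has $x,v=jh+O(\delta)$. On $[1,2]$, consider the reference path
\[
 \bar x_j(t)=jh\Bigl(t-\frac{\gamma}{2D}(t-1)^2\Bigr).
\]
At time $2$ it has velocity $g_j$ and position $g_jt_*$, where $t_*=(3+\kappa)/(2\kappa)\in[2,3]$. For an agent in the $i$-th group of the courier of $B_j$ in direction $e_k$, we prescribe
\[
 x(2)=g_jt_*+\sigma\delta q_i(0)e_k,\qquad v(2)=g_j+\sigma\delta\dot q_i(0)e_k,
\]
where $\sigma=1$ if $j_k\ge0$ and $\sigma=-1$ otherwise. Join the states at times $1$ and $2$ by adding a cubic polynomial to $\bar x_j$. This polynomial and its first two derivatives are $O(\delta)$. The acceleration is thus $\alpha=-\gamma jh/D+O(\delta)$, and each of its components is at most $\gamma$ in modulus.

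To apply Lemma~\ref{lem:realize}, it suffices to find, for each unit vector $u$, a bin $B$ with $u\cdot F_B\ge u\cdot\alpha$. Let $m=\lceil1/(4h)\rceil$. Call a coordinate $k$ free if the bin with index $j+m\sgn(u_k)e_k$ exists. If $k$ is not free, then $\sgn(u_k)j_kh\ge D/3$, and so $u_k\alpha_k\le-\gamma|u_k|/4$. Let $\mu$ be the largest $|u_k|$ over the free coordinates, or $0$ if there are none. Then
\[
 u\cdot\alpha\le d\gamma\mu-\frac\gamma4\sum_{k\text{ not free}}|u_k| .
\]

Suppose that $\mu\ge1/(8d^2)$, and let $k$ be a free coordinate attaining $\mu$. The agents of the bin $B$ with index $j+m\sgn(u_k)e_k$ are within distance $1/2+O(\delta)\le1$. Their relative velocities are $\frac14\sgn(u_k)e_k+O(\delta)$. Hence $u\cdot F_B\ge\mu/8\ge u\cdot\alpha$.

Otherwise, the largest coordinate of $u$ is not free, and $u\cdot\alpha\le-\gamma/(8d)$. In this case the central bin $B_0$ is at distance at least $D/4$. By \eqref{eqn:decay}, $|F_{B_0}|\le dD\,\psi(D/4)\le\gamma/(8d)$ for $D_0$ large. So $B_0$ has the required property.

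\medskip
From now on each group moves as a single particle, and attending to one's own group gives zero acceleration. Since $\psi\ge1$ on $[0,1]$, a group can realize any convex combination of the relative velocities of the groups within distance $1$, itself included. We only use groups within distance $11\sqrt d\,\delta\le1$.

Reset the clock so that the present time is $t_*$, and call $x=g_jt$ the $j$-th \emph{ray}. Until its exit time, a courier group follows
\[
 x(t)=g_jt+\sigma\delta\,q_i(t-t_*)\,e_k .
\]
This motion is realizable by Lemma~\ref{lem:courier}(i) and (iii). To \emph{dissolve} a courier at a given time means to apply (iii) from that time. We use the \emph{dates} $100L\cdot4^i$, $0\le i<d(J+1)$. By \eqref{eqn:lifetime}, the couriers last long enough.

\medskip
\noindent\textbf{Step 2: The relay for $d=1$.} Dissolve the couriers $\pm J$ at the first date,  the couriers $\pm(J-1)$ at the second, and so on. We describe the motion for $j>0$; the other side is its mirror image. The following condition holds for a group exiting courier $j$, and we will reproduce it at each positive ray that the group passes:
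\begin{equation}\label{eqn:leave}
 |x-g_jt|\le3\delta,\qquad v-g_j\in[-1.1\delta,\,-\delta/2].
\end{equation}

A group that leaves ray $j$ at time $t$ in this state coasts. It is ahead of ray $j-1$ by a distance between $\delta(t/4-3)>0$ and $\delta(t/4+3)$. Its velocity $u$ relative to that ray lies in $[-0.85\delta,-\delta/4]$. It therefore meets the ray before time $3t$. During the next unit of time, give it the constant acceleration that changes $u$ to $-\delta/2$ if $j>1$, and to $0$ if $j=1$.

The group stays within $\delta$ of ray $j-1$ during this manoeuvre. By Lemma~\ref{lem:courier}(ii), all accelerations in $[-\delta-u,\ \delta-u]$ are available. If our acceleration is negative, it is at least $-\delta/4$, and $-\delta/2\le u\le0$. Otherwise it lies in $[0,0.85\delta]$, and $-0.85\delta\le u\le0$. In both cases it is available. For $j>1$, the group then satisfies \eqref{eqn:leave} with $j-1$ in place of $j$. For $j=1$, it remains at rest within $\delta$ of the origin.

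We must check that courier $j-1$ is still intact when it is needed. Let $t_c$ be the date at which courier $j$ is dissolved. Inductively, all groups leave ray $j$ by time $t_c+4L$. They finish at ray $j-1$ by time $3(t_c+4L)+1\le4t_c$, which is the next date.

Dissolve courier $0$ at the last date. Each of its groups exits within $3\delta$ of the origin, and from then on we let it obey $\dot v=-v$. It stays within $5\delta$ of the origin, so this motion is realized by attending to one of the resting groups.

\medskip
\noindent\textbf{Step 3: The relay for $d\ge2$.} We use $d$ rounds of $J+1$ dates each. In round $k$, apply Step 2 along every line of indices
\[
 (0,\dots,0,j_k,j_{k+1},\dots,j_d),\qquad |j_k|\le J,
\]
with $j_{k+1},\dots,j_d$ fixed, using the couriers in direction $e_k$. The rays of such a line differ only in their $k$-th coordinate.

Groups from earlier rounds are carried as \emph{cargo}. At the start of round $k\ge2$, the following properties hold. Each cargo group belongs to a ray with $j_1=\dots=j_{k-1}=0$, and its last $d-k+1$ coordinates agree with those of the ray. Its first $k-1$ coordinates stay within $5\delta$ of zero, and the corresponding velocity components $v'$ obey $\dot v'=-v'$. Every such ray has a cargo group with $v'=0$.

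In round $k$ we keep the law $\dot v'=-v'$, and give all cargo of one ray the same motion in direction $e_k$. If $j_k=0$, the cargo stays with its ray. Otherwise, during the unit of time before the ray's courier is dissolved, accelerate it uniformly to the relative velocity $-\sgn(j_k)\delta/2$. This acceleration lies in the interval available in Step 2. The cargo then travels as in that step.

While the cargo coasts in direction $e_k$, its acceleration is the relative velocity of its companion with $v'=0$. While it is accelerated, we use a convex combination of the relative velocities of the fast and slow courier groups. Both have $v'=0$, so the law $\dot v'=-v'$ again holds. The round ends with the cargo properties for $k+1$. Indeed, the groups of the dissolved courier with $j_k=J$ are then exactly at rest relative to the middle ray.

After the last round, which ends by time $e^{CD}$, all groups are within $5\sqrt d\,\delta$ of the origin, have speed $O(\delta)$, and obey $\dot v=-v$. Returning to the original units completes the proof.
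\end{proof}

\section{The Flocking Threshold}\label{sec:main}

The preceding sections combine into our main theorem.

\begin{theorem}\label{thm:main}
Let $\psi$ be as in Section~\ref{sec:setting}, and let $|x_0|\le X_0$. The following statements hold for \eqref{eqn:CS} and for \eqref{eqn:CSN}, with constants depending only on $d$, $\psi$, and $X_0$.
\begin{enumerate}[(i)]
 \item \emph{(Obstruction.)} If an admissible control aligns the population, then
 \[
  \diam v_0\le C\sqrt\Lambda .
 \]
 \item \emph{(Construction.)} Assume that $\psi>0$, that $v_0$ takes values in a cube of side $D\ge D_0$, and that \eqref{eqn:filled} holds. Then an admissible control produces a flock, with $\diam v(t)\le1$ for $t\ge e^{CD}$. If $v_0$ is uniformly distributed in the cube, \eqref{eqn:filled} holds for $\Lambda\ge CD^{d+1}$.
 \item \emph{(Time.)} For every admissible control and every $t\ge1$,
 \[
  \diam v(t)\ge\diam v_0-2c_\psi\log t-C\log(2+\diam v_0).
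 \]
 \item \emph{(Symmetric controls.)} If a symmetric admissible control aligns the population, then $\Var(v_0)\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items (ii), (iii), and (iv) follow from Proposition~\ref{prop:construction}, Lemma~\ref{lem:speed}, and Proposition~\ref{prop:symmetric}. For (i), write $D=\diam v_0$. Item (iii) and Proposition~\ref{prop:no-return} give
\[
 D\le2c_\psi\log T+\frac{C\Lambda}{\log T}+C\log(2+D)\qquad\text{for all }T\ge T_0 .
\]
Choose $\log T=\max\{\sqrt\Lambda,\log T_0\}$. Since $C\log(2+D)\le D/2+C'$ and $\Lambda\ge1$, we obtain $D\le C\sqrt\Lambda$.
\end{proof}

On the line, the obstruction and the construction match.

\begin{corollary}\label{cor:sharp}
Let $d=1$, $\psi>0$, $|x_0|\le X_0$, and $D\ge D_0$. There are constants $0<c<C$ such that the following hold.
\begin{enumerate}[(i)]
 \item Let $v_0(\xi)=D\xi$. If $\Lambda\ge CD^2$, an admissible control produces a flock. If $\Lambda\le cD^2$, no admissible control aligns the population.
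 \item Consider $N\ge2$ agents with $v_i(0)=Di/N$ and no cap. If $N\ge CD^2$, some control produces a flock. If $N\le cD^2$, no control aligns the agents.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) is Theorem~\ref{thm:main}(i) and (ii) for $d=1$. For (ii), take $\Lambda=N$. The velocity diameter is at least $D/2$, which gives the obstruction. An interval of length $h_0$ in $[0,D]$ contains at least $h_0N/D-1$ initial velocities. This is at least $C_0D$ when $N\ge CD^2$, so \eqref{eqn:filled} holds.
\end{proof}

\begin{remark}
A feedback rule, evaluated along its own trajectory, is an open-loop control. Hence Theorem~\ref{thm:main}(i) and (iii) apply to every rule for allocating attention. For example, take the Motsch--Tadmor model \cite{MotschTadmor} with a compactly supported influence function. It has the form \eqref{eqn:CSN} with $\Lambda=N$ and with $\psi$ constant on that support. It cannot align $N$ agents starting in a fixed ball unless their velocity spread is $O(\sqrt N)$. Conversely, the construction uses positivity only through $\psi(X_0/\delta_*)>0$. It therefore covers compactly supported rates when $X_0$ is small enough.
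\end{remark}

\begin{remark}
Collinear data show that the exponent in Theorem~\ref{thm:main}(i) cannot be improved in any dimension. For velocities filling a cube in dimension $d\ge2$, however, we have only placed the critical cap between $cD^2$ and $CD^{d+1}$. The obstructions apply to the bounded-variation controls of \cite{MillerSu}, but we claim no bound independent of $D$ on the receiver variation of our controls. These controls depend on the initial data, and we have not studied their sensitivity to noise.
\end{remark}

\end{document}
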